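# Every Optimal Grassmannian Packing Attains the Classification Capacity Exponent at Fixed Data SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In remote classification, a device sends $N$ features to a server, which decides which of $L$ subspaces of dimension $K$ generated them. Lan, Du, Popovski and Huang proposed to select the classes by Grassmannian packing, that is, by maximizing their minimum chordal distance. We determine how far this rule can go for Gaussian data, a fixed data SNR $s$, and a fixed target on the average error probability. Let
$$D=\frac{K(N-K)}{N},\qquad F=\frac N2\log\Big(1+\frac{sK}{N}\Big)-\frac K2\log(1+s).$$
*First*, as $D\to\infty$, every optimal packing meets the target up to $\log L=F-O(\sqrt D\log D)$, while no choice of classes meets it beyond $F+O(\sqrt D)$. The exponent $(1-o(1))F$ is guaranteed whenever the squared minimum distance is at least $(1-o(1))D$, and it is not guaranteed by any fixed smaller fraction of $D$. *Second*, if only the minimum distance $d$ is known, the guaranteed value of $\log L$ is asymptotic to $\frac12\big[\log(1+s)-\frac{s}{1+s}\big]d^2$ as $d\to\infty$. An explicit example shows that this constant is best possible. Both exponents exceed that of the union bound at every SNR. For fixed $K$ the capacity is bounded in the communication rate, which corrects the exponential growth reported earlier.

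## I. Introduction

A device that offloads classification to an edge server can upload only as many features as its channel supports. Lan, Du, Popovski and Huang [1] measured the effect of this constraint by the *classification capacity*, the largest number of classes that can be told apart with a prescribed error probability. They modeled classes as subspaces and proposed to select them by solving a packing problem on the Grassmann manifold.

Their link between packing and classification is the union bound over pairwise errors. This bound becomes vacuous well below capacity, so it does not tell us whether packings are good when the classes are numerous. There is reason for doubt. Near capacity, the errors that matter involve many competing classes at once. The packing criterion sees only pairs, and it compresses the $K$ principal angles of each pair into one number.

We show that, in high dimension and at fixed data SNR, this number nevertheless suffices. Every optimal packing attains the capacity exponent, with no assumption of randomness or symmetry.

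### A. Minimum Distance and Channel Capacity

Distance is known to imply optimal performance in some other settings. Rudra and Uurtamo [2] showed that over large alphabets, a code of relative distance $\delta$ corrects nearly a fraction $\delta$ of random errors. Niles-Weed and Zadik [3] showed that nearly orthogonal signals in additive Gaussian noise have the same recovery threshold as orthogonal ones. These are the closest analogues of our result that we know. In our problem the label is carried by the covariance of the sample, and the classes may intersect in subspaces of large dimension.

Our proof combines an information estimate with a sharp threshold, a strategy used for Reed–Muller codes in [4]. Thresholds derived from minimum distance appear in the work of Tillich and Zémor [5], and were used in [6] to pass from list decoding to unique decoding. Our main information estimate applies the idea of the HSI inequality of Ledoux, Nourdin and Peccati [7], which controls the entropy of a distribution through a Stein kernel. The connection to packing is that the posterior mean of the class covariance is such a kernel, and minimum distance forces it to be nearly scalar whenever classification almost always fails.

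### B. Subspace Classification and Packing

Nokleby, Rodrigues and Calderbank [8] bounded the capacity of randomly drawn subspace classes, using the Bhattacharyya and union bounds for achievability. The model is a real version of unitary space-time modulation, whose pairwise error probability was computed by Hochwald and Marzetta [9]. Packings in chordal distance were studied by Conway, Hardin and Sloane [10]. The exponent $F$ is the one suggested by standard random-coding and converse arguments. Our contribution is that the packing criterion alone guarantees it.

### C. Contributions and Organization

All results concern a fixed data SNR and the error probability averaged over the classes.

- **Error probability of separated classes:** Theorem 1 bounds the error probability of an arbitrary family in terms of its size, its minimum distance and, optionally, the dimensions $N$ and $K$.
- **Capacity with Grassmannian packing:** As $D\to\infty$, every optimal packing attains the logarithm of the capacity, which has order $D$, to within $O(\sqrt D\log D)$ (Theorem 2).
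- **Capacity with a distance guarantee:** We find the exact exponent guaranteed by a large minimum distance when the dimensions are unrestricted (Theorem 3). We also construct families that lose a fixed fraction of the optimal squared distance and at least the same fraction of the exponent (Theorem 4).
- **Extension to multiple samples:** Optimal packings still attain the exponent with $r$ samples per object, or $r$ receive antennas, provided that $rD\to\infty$ and $r=o(N)$.

*Organization:* Section II gives the models and metrics. Sections III–VI treat the four items above, and Section VII concludes. The longer proofs are in the Appendix.

## II. Models and Metrics

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Constants in $O(\cdot)$ depend only on the data SNR $s>0$ and the target error probability $\epsilon\in(0,1)$.

### A. Classification Model

*1) Statistical data model:* Let $1\le K<N$. A *family* in the Grassmannian $\mathcal G(N,K)$ is a list of $K$-dimensional subspaces of $\mathbb R^N$, represented by their orthogonal projectors $\mathbf P_1,\dots,\mathbf P_L$. As in [1], the label $J$ is uniform, and the feature vector at data SNR $t$ is
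$$\mathbf x_t=\sqrt t\,\mathbf P_J\mathbf z+\mathbf w,\tag{1}$$
where $\mathbf z,\mathbf w\sim\mathcal N(0,\mathbf I_N)$ and $J,\mathbf z,\mathbf w$ are independent. The operating point is $t=s$.

*2) Maximum-likelihood classifier:* The density of class $i$ is
$$p_i(\mathbf x)=(2\pi)^{-N/2}(1+t)^{-K/2}\exp\Big(-\frac{\|\mathbf x\|^2}2+\frac{t}{2(1+t)}\mathbf x^T\mathbf P_i\mathbf x\Big).\tag{2}$$
The maximum-likelihood (ML) classifier therefore maximizes $\mathbf x^T\mathbf P_i\mathbf x$. Its average error probability is $P_{\sf e}(t)$, and we write $P_{\sf e}=P_{\sf e}(s)$.

*3) Class separation:* The chordal distance $d_{ij}$ is given by
$$d_{ij}^2=K-\operatorname{tr}(\mathbf P_i\mathbf P_j)=\tfrac12\|\mathbf P_i-\mathbf P_j\|^2 .$$
An *optimal packing* maximizes $d_{\min}=\min_{i\ne j}d_{ij}$ for given $N,K,L$. Put
$$\kappa=K/N,\qquad D=D(N,K)=K(1-\kappa)\le N/4.$$
The Rankin bound [10] states that $d_{\min}^2\le DL/(L-1)$. Note that $D\to\infty$ exactly when both $K$ and $N-K$ tend to infinity.

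### B. Communication Model

Following [1], a link of rate $R$ delivers $N=\lfloor\beta R\rfloor$ features without distortion, where $\beta$ is the slot duration divided by the number of bits per feature.

### C. Performance Metrics

- The *class-selection capacity* $C^{\sf sel}$ of [1] is the largest $L$ for which some family of $L$ classes in $\mathcal G(N,K)$ has $P_{\sf e}\le\epsilon$.
- The *packing capacity* $C^{\sf pack}$ is the largest $L$ such that **every** optimal packing of at most $L$ classes has $P_{\sf e}\le\epsilon$. Clearly $1\le C^{\sf pack}\le C^{\sf sel}$.
- The *guaranteed capacity* $C^{\sf dist}(N,K,d)$ is the supremum of those $L$ such that **every** family of at most $L$ classes in $\mathcal G(N,K)$ with $d_{\min}\ge d$ has $P_{\sf e}\le\epsilon$. Its infimum over $N$ and $K$ is $C^{\sf dist}(d)$.

For real $n\ge K$, define
$$F(n,K,t)=\frac n2\log\Big(1+\frac{tK}n\Big)-\frac K2\log(1+t)=\frac{D(n,K)}2\int_0^t\frac{\tau\,d\tau}{(1+\tau)(1+\tau K/n)},\tag{3}$$
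$$\psi(t)=\frac12\Big[\log(1+t)-\frac t{1+t}\Big]=\frac12\int_0^t\frac{\tau\,d\tau}{(1+\tau)^2}.$$
We abbreviate $F=F(N,K,s)$. The integrals show that
$$\psi(s)D\le F\le\frac D2\big[s-\log(1+s)\big]\le\frac{s^2D}4 .\tag{4}$$

## III. Error Probability of Separated Classes

We first show that a separated family can fail almost always only if it is large. We then show that a small probability of success becomes a large one after a slight increase of the SNR.

### A. Information Carried by a Sample

Define the posterior mean of the projector and its mean-square error by
$$\hat{\mathbf P}_t=\mathbb E[\mathbf P_J\mid\mathbf x_t],\qquad \delta(t)=\mathbb E\|\mathbf P_J-\hat{\mathbf P}_t\|^2=K-\mathbb E\|\hat{\mathbf P}_t\|^2 .$$
Since $\operatorname{tr}\hat{\mathbf P}_t=K$, we have
$$\mathbb E\|\hat{\mathbf P}_t-\kappa\mathbf I\|^2=D-\delta(t).\tag{5}$$
Let $J'$ be drawn from the posterior, independently of $J$ given $\mathbf x_t$. As a classifier, $J'$ is no better than ML. Hence
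$$\delta(t)=\tfrac12\mathbb E\|\mathbf P_J-\mathbf P_{J'}\|^2\ge d_{\min}^2\Pr(J'\neq J)\ge d_{\min}^2P_{\sf e}(t).\tag{6}$$

Thus, if $d_{\min}^2$ is close to $D$ and $P_{\sf e}(t)$ is close to one, then $\hat{\mathbf P}_t$ is close to $\kappa\mathbf I$. The next lemma converts such statements into bounds on mutual information. Let $h(\eta)=\eta\log(e/\eta)$ on $[0,1]$, with $h(0)=0$, and set
$$\begin{aligned}
E_1(u,t)&=\psi(t)\,u,\\
E_2(u,t)&=F(N,K,t)-\frac{t^2D}2\,h\Big(1-\frac uD\Big),\\
E_3(u,t)&=F(n_u,K,t)-\frac{n_u-K}2,\qquad n_u=\frac{K^2}{K-u}.
\end{aligned}$$
The last two are defined for $0\le u\le D$. The number $n_u$ is the dimension at which $D(n_u,K)=u$.

**Lemma 1** (Information Bounds). For every family, every $t>0$ and every $0\le u\le\delta(t)$,
$$\log L\ge I(J;\mathbf x_t)\ge\max\{E_1(u,t),E_2(u,t),E_3(u,t)\}.$$

*Proof:* See Appendix A. □

### B. Sharp Threshold in the Data SNR

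**Lemma 2** (Sharp Threshold). For $s>0$ and $A\ge1$ there is a constant $B_1=B_1(s,A)>0$ with the following property. Consider a family with $d_{\min}\ge d$ and $\log L\le Ad^2$. Let $1\le\xi\le d$, and suppose that
$$t:=s-B_1\xi/d\ge s/2 .$$
If every nonempty subfamily, classified on its own at SNR $t$, has success probability at least $e^{-\xi^2}$, then the whole family has $P_{\sf e}(s)\le7e^{-\xi^2}$.

*Proof:* See Appendix B. □

The constant does not depend on $N$ or $K$. The hypothesis on subfamilies replaces the symmetry usually assumed in threshold arguments. It is available here because a lower bound on distance passes to subfamilies.

### C. Error Probability of $L$ Classes

**Theorem 1** (Error Probability from Minimum Distance). For every $s>0$ there is a constant $B=B(s)$ such that the following holds. Consider any family of $L\ge2$ classes in any $\mathcal G(N,K)$ with $d_{\min}\ge d\ge2$. Let $E=E_1(d^2,s)$ or, provided that $d^2\le D$, let $E=E_2(d^2,s)$ or $E=E_3(d^2,s)$. If $\log L\le E$, then
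$$P_{\sf e}\le7d^2\exp\Big(-\frac{(E-\log L)^2}{Bd^2}\Big).\tag{7}$$
In particular, $P_{\sf e}\le\epsilon$ whenever
$$\log L\le E-d\sqrt{B\log(7d^2/\epsilon)}.\tag{8}$$

*Proof:* See Appendix C. □

## IV. Classification Capacity with Grassmannian Packing

### A. $\epsilon$-Classification Capacity

We need a converse and an estimate of the optimal distance. Both follow from standard arguments.

**Lemma 3** (Converse). Every family in $\mathcal G(N,K)$ with $P_{\sf e}\le\epsilon$ satisfies
$$\log L\le F+s\sqrt{\frac D{1-\epsilon}}+\log\frac2{1-\epsilon}.\tag{9}$$

**Lemma 4** (Packing Bound). For $N\ge3$ and $L\ge2$, an optimal packing satisfies
$$d_{\min}^2\ge D-24\sqrt{\frac{D\log L}N}\ge D-12\sqrt{\log L}.$$
The same holds for complex subspaces of $\mathbb C^N$.

*Proof of Lemmas 3 and 4:* See Appendix D. □

**Theorem 2** (Packings Attain the Capacity Exponent). Fix $s>0$ and $\epsilon\in(0,1)$.

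(a) Uniformly over all $N$ and $K$ with $D\ge2$,
$$F-O(\sqrt D\log D)\le\log C^{\sf pack}\le\log C^{\sf sel}\le F+O(\sqrt D).$$

(b) Fix $\gamma\in(0,1)$. Consider any sequence of families with
$$D\to\infty,\qquad d_{\min}^2\ge(1-o(1))D,\qquad\log L\le(1-\gamma)F.$$
Then eventually $P_{\sf e}\le e^{-cD}$, where $c=c(s,\gamma)>0$.

*Proof:* (a) The upper bound is Lemma 3. For the lower bound we may assume that $D$ is large, since otherwise $F$ is bounded. If $2\le L\le e^F$, then (4) and Lemma 4 show that every optimal packing has $d_{\min}^2\ge d^2:=D-6s\sqrt D$. For this $d$,
$$E_2(d^2,s)=F-\frac{s^2D}2\,h\Big(\frac{6s}{\sqrt D}\Big)=F-O(\sqrt D\log D),$$
and (8) gives the claim.

(b) Take $d^2=\min\{d_{\min}^2,D\}$, so that $E_2(d^2,s)=F-o(D)$. By (4), eventually $E_2(d^2,s)-\log L\ge\gamma\psi(s)D/2$. Now apply (7). □

**Remark 1** (Comparison with the Union Bound). For real data, the Bhattacharyya and union bounds give
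$$P_{\sf e}\le Le^{-\psi_0(s)d_{\min}^2},\qquad\psi_0(s)=\frac12\log\Big(1+\frac{s^2}{4(1+s)}\Big).$$
They certify optimal packings only up to $\log L\approx\psi_0(s)D$. The table compares this coefficient with the true one, $F/D$.

| Data SNR | Union bound | $\kappa\to1$ | $\kappa=1/2$ | $\kappa=1/10$ | $\kappa\to0$ |
|---|---|---|---|---|---|
| 0 dB | 0.059 | 0.097 | 0.118 | 0.144 | 0.153 |
| 10 dB | 0.59 | 0.74 | 1.19 | 2.52 | 3.80 |
| 15 dB | 1.08 | 1.26 | 2.16 | 5.99 | 14.07 |

At $\kappa=1/2$ the true exponent is exactly twice that of the union bound. The ratio is unbounded when $\kappa\to0$ and then $s\to\infty$.

### B. Ergodic and Outage Classification Capacities

Let $C(R)$ denote either $C^{\sf sel}$ or $C^{\sf pack}$ at $N=\lfloor\beta R\rfloor$, and let $F_R=F(\lfloor\beta R\rfloor,K,s)$. If $\lfloor\beta R\rfloor\le K$, put $C(R)=1$ and $F_R=0$. The ergodic capacity is $\bar C=\mathbb E\,C(R)$. The outage capacity is $C_{\sf out}=C(R_{\sf out})$, where $R_{\sf out}$ is the fixed rate allowed by the outage constraint.

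**Proposition 1** (Capacities with Fading). For fixed $s$ and $\epsilon$, all $K\ge2$ and every distribution of $R$,
$$\log\bar C=\log\mathbb E\,e^{F_R}+O(\sqrt K\log K),\qquad\log C_{\sf out}=F_{R_{\sf out}}+O(\sqrt K\log K).$$
Both logarithms are at most $\frac K2[s-\log(1+s)]+O(\sqrt K)$.

*Proof:* Since $D\le K$, the error terms in Theorem 2(a) are uniform in $R$. When $D<2$, both $F_R$ and $\log C(R)$ are $O(1)$ by (4) and (9). The last assertion also follows from (4) and (9). □

**Remark 2** (Saturation in the Communication Rate). For fixed $K$, $s$ and $\epsilon$, the capacity is bounded as $R\to\infty$. The exponential growth in [1, Theorem 1] therefore cannot hold. Its derivation solves an equation of the form
$$KL^{-2/(NK)}\log(1+g)=\log\frac L{2\epsilon},$$
with $g$ depending only on $s$, and drops the term $\log L$ on the right. Theorem 2 shows that the selection rule of [1] is nevertheless optimal in the exponent.

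## V. Classification Capacity with a Distance Guarantee

We now construct families that limit what any argument based on minimum distance can prove.

### A. Unrestricted Dimensions

**Theorem 3** (Exact Exponent of a Minimum Distance). For fixed $s$ and $\epsilon$ and all $d\ge2$,
$$\psi(s)d^2-O\big(d\sqrt{\log d}\big)\le\log C^{\sf dist}(d)\le\psi(s)d^2+O(d).$$

*Proof:* The lower bound is (8) with $E=E_1(d^2,s)$.

For the upper bound, let $k=\lceil d^2\rceil$, $L\ge2$ and $N=Lk$. Split the coordinates into $L$ blocks of size $k$, and let class $i$ consist of the vectors that vanish on block $i$. Then $d_{ij}^2=k$ for all $i\ne j$, $\kappa=1-1/L$ and $D=\kappa k$. Since $\kappa/(1+\kappa\tau)\le1/(1+\tau)$, formula (3) gives $F\le\psi(s)k$. By Lemma 3, this family has $P_{\sf e}>\epsilon$ as soon as
$$\log L>\psi(s)k+s\sqrt{\frac k{1-\epsilon}}+\log\frac2{1-\epsilon}.\qquad\square$$

**Remark 3** (Best Constant in the Distance Criterion). Comparing derivatives gives $\psi_0<\psi<2\psi_0$, and $\psi/\psi_0\to2$ as $s\to0$. The union bound is thus suboptimal at every SNR, even for the worst family. The bound in [1, Lemma 3] has exponent $2\psi_0$ because it uses the pairwise formula of [9] for complex signals. The example above shows that this exponent is not valid for real data.

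### B. Given Dimensions

In a given Grassmannian, we obtain a poor family by placing all classes in a subspace just large enough to allow the required distance.

**Theorem 4** (Cost of a Suboptimal Distance). For fixed $s$ and $\epsilon$ there is a constant $B_3$ such that, if $4\le d^2\le D-B_3\sqrt D$ and $n=K^2/(K-d^2)$, then
$$F(n,K,s)-\frac{n-K}2-O\big(d\sqrt{\log d}\big)\le\log C^{\sf dist}(N,K,d)\le F(n,K,s)+O(d).$$
Moreover, $F(n,K,s)\le(d^2/D)F$.

*Proof:* See Appendix E. □

**Remark 4** (Sharpness). Take $d^2=(1-\eta)D$ with $\eta\in(0,1)$ fixed and $D\to\infty$. Theorem 4 gives families with $d_{\min}\ge d$ that miss the target although $\log L\le(1-\eta+o(1))F$. Hence the $o(1)$ in Theorem 2(b) cannot be replaced by a positive constant independent of $\gamma$.

For fixed $n/K$, we have $F(n,K,s)\sim\frac{n-K}2\log s$ as $s\to\infty$. The two bounds in Theorem 4 therefore have ratio tending to one when $d\to\infty$ and then $s\to\infty$.

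## VI. Extension to Multiple Samples

Suppose the server receives $r$ independent samples from the same class. We also allow complex subspaces with circularly symmetric Gaussian data. The complex case is unitary space-time modulation [9] with coherence time $N$, $K$ transmit antennas, $r$ receive antennas and SNR $s$ per signal dimension. Put $b=1$ in the real case and $b=2$ in the complex case.

**Proposition 2** (Multiple Samples). Fix $s>0$ and $\gamma\in(0,1)$, and let $rD\to\infty$ with $r/N\to0$. Every sequence of optimal packings with $\log L\le(1-\gamma)brF$ has $P_{\sf e}\to0$. Every sequence of families with $\log L\ge(1+\gamma)brF$ has $P_{\sf e}\to1$.

*Proof:* Stack the samples. In the complex case, also separate real and imaginary parts and rescale by $\sqrt2$. This gives model (1) in $\mathcal G(brN,brK)$, with $D$, $F$ and all squared distances multiplied by $br$.

For the packings in question, (4) and Lemma 4 give
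$$\frac{d_{\min}^2}D\ge1-12s\sqrt{\frac{br}N}=1-o(1).$$
Theorem 2(b), applied to the stacked family, proves the first claim. Lemma 3, applied with each $\epsilon<1$, proves the second. □

## VII. Concluding Remarks

At fixed data SNR, and when $K$ and $N-K$ are large, maximizing the minimum chordal distance guarantees the best possible exponent in the number of classes. When the dimensions are unrestricted, the exponent guaranteed by a distance $d$ is $\psi(s)d^2$.

Two questions remain open. Our constants deteriorate quickly with $s$, so the results do not cover fixed dimensions with growing SNR. We also have not determined $C^{\sf dist}(N,K,d)$ at intermediate distances. We expect the upper bound in Theorem 4 to give its exponent.

## Appendix

### A. Proof of Lemma 1

The inequality $I(J;\mathbf x_t)\le\log L$ is immediate. Put $\mathbf v=\mathbf P_J\mathbf z$ and
$$\hat{\mathbf v}_\tau=\mathbb E[\mathbf v\mid\mathbf x_\tau],\qquad\mathbf V_\tau=\operatorname{Cov}(\mathbf v\mid\mathbf x_\tau),\qquad m(\tau)=\mathbb E\operatorname{tr}\mathbf V_\tau .$$
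We use three standard identities for the channel $\mathbf x_\tau=\sqrt\tau\,\mathbf v+\mathbf w$, valid when $\mathbf v$ has finite moments of all orders [11], [12]:
$$\nabla_{\mathbf x}\hat{\mathbf v}_\tau=\sqrt\tau\,\mathbf V_\tau,\qquad\frac d{d\tau}I(\mathbf v;\mathbf x_\tau)=\frac{m(\tau)}2,\qquad m'(\tau)=-\mathbb E\|\mathbf V_\tau\|^2 .\tag{10}$$
The chain rule gives $I(\mathbf v;\mathbf x_t)=I(J;\mathbf x_t)+\frac K2\log(1+t)$. Hence
$$I(J;\mathbf x_t)=\frac12\int_0^t\Big(m(\tau)-\frac K{1+\tau}\Big)d\tau .\tag{11}$$
For $\tau\le t$, the channel at SNR $\tau$ is a degraded version of the one at SNR $t$. Thus $\delta(\tau)\ge\delta(t)\ge u$.

By orthogonality, $K-m(\tau)=\mathbb E[\mathbf z^T\mathbf P_J\hat{\mathbf v}_\tau]$. The function $\hat{\mathbf v}_\tau=\frac{\sqrt\tau}{1+\tau}\hat{\mathbf P}_\tau\mathbf x_\tau$ is smooth in $\mathbf x_\tau$, with polynomially bounded derivatives. We may therefore integrate by parts in $\mathbf z$, given $J$ and $\mathbf w$. With (10), this yields
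$$K-m(\tau)=\tau\,\mathbb E\operatorname{tr}(\mathbf P_J\mathbf V_\tau)=\tau\,\mathbb E\operatorname{tr}(\hat{\mathbf P}_\tau\mathbf V_\tau).\tag{12}$$

*1) The bound $E_1$:* Given $J$ and $\mathbf x_\tau$, the covariance of $\mathbf v$ is $\mathbf P_J/(1+\tau)$. By the law of total covariance,
$$\mathbf W_\tau:=\mathbf V_\tau-\frac{\hat{\mathbf P}_\tau}{1+\tau}\succeq0 .$$
The integrand in (11) equals $\mathbb E\operatorname{tr}\mathbf W_\tau$, so in particular $m(\tau)\ge K/(1+\tau)$. Substituting in (12) gives
$$\mathbb E\operatorname{tr}\mathbf W_\tau+\tau\,\mathbb E\operatorname{tr}(\hat{\mathbf P}_\tau\mathbf W_\tau)=\frac{\tau\,\delta(\tau)}{1+\tau}.$$
Since $\hat{\mathbf P}_\tau\preceq\mathbf I$, it follows that $\mathbb E\operatorname{tr}\mathbf W_\tau\ge\tau u/(1+\tau)^2$. Integration gives $I(J;\mathbf x_t)\ge\psi(t)u$.

*2) A differential inequality:* Let $c\in\{0,\kappa\}$ and define
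$$S=K(1-c)-u,\qquad\Phi(\tau)=(1+c\tau)\big[K-(1+c\tau)m(\tau)\big].$$
For both values of $c$ and all $\tau\le t$, the definition of $\delta$ and (5) give $\mathbb E\|\hat{\mathbf P}_\tau-c\mathbf I\|^2\le S$. By (12),
$$K-(1+c\tau)m=\tau\,\mathbb E\operatorname{tr}\Big[(\hat{\mathbf P}_\tau-c\mathbf I)\Big(\mathbf V_\tau-\frac{cm}K\mathbf I\Big)\Big].$$
The term subtracted from $\mathbf V_\tau$ contributes nothing: it vanishes if $c=0$, and the first factor is traceless if $c=\kappa$.

By (10), the second factor has mean squared norm $q:=-m'-cm^2/K\ge0$. Direct differentiation shows that
$$\Phi'=(1+c\tau)^2q+\frac cK\big[K-(1+c\tau)m\big]^2\ge(1+c\tau)^2q .$$
So $\Phi$ is nondecreasing, with $\Phi(0)=0$. The Cauchy–Schwarz inequality gives
$$\Phi^2\le\tau^2S(1+c\tau)^2q\le\tau^2S\,\Phi' .$$
If $\Phi(\tau)>0$, then $S>0$, and integrating $\Phi'/\Phi^2$ over $[\tau,t]$ yields
$$\frac1{\Phi(\tau)}\ge\frac1{\Phi(t)}+\frac1S\Big(\frac1\tau-\frac1t\Big).\tag{13}$$
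Also, $m(t)\ge K/(1+t)$ implies
$$\Phi(t)\le K(1-c)\,t\,\frac{1+ct}{1+t}.\tag{14}$$

*3) The bound $E_2$:* Take $c=\kappa$ and $\eta=1-u/D$, so that $S=\eta D$. By (13) and (14), for $\tau<t$,
$$\Phi(\tau)\le Dt\min\Big\{1,\frac{\eta t}{t-\tau}\Big\}.$$
By (3) and (11),
$$F(N,K,t)-I(J;\mathbf x_t)=\frac12\int_0^t\frac{\Phi(\tau)\,d\tau}{(1+\kappa\tau)^2}\le\frac{t^2D}2\int_0^1\min\Big\{1,\frac\eta y\Big\}dy=\frac{t^2D}2h(\eta).$$
This bound can also be deduced from [7, Theorem 2.2], because $\mathbf I+t\hat{\mathbf P}_t$ is a Stein kernel for $\mathbf x_t$. Inequality (13) parallels [7, Remark 2.6].

*4) The bound $E_3$:* Take $c=0$ and $\lambda=1-u/K=K/n_u$, so that $S=\lambda K$ and $\Phi=K-m$. Put $y=1-(1-\lambda)\tau/t\in(0,1]$. When $\Phi(\tau)>0$, (13) and (14) give $K/\Phi(\tau)\ge1+y/(\lambda\tau)$. Therefore
$$m(\tau)\ge\frac{Ky}{y+\lambda\tau}\ge\frac{Ky}{1+\lambda\tau}\ge\frac K{1+\lambda\tau}-\frac{n_u-K}t .$$
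This also holds when $\Phi(\tau)=0$, since then $m(\tau)=K$. Substitution in (11) completes the proof. □

### B. Proof of Lemma 2

We use two forms of Gaussian concentration [13], [14]. If $\mathbf g$ is standard Gaussian, $f$ is 1-Lipschitz, $\mathcal A$ is a closed set of positive measure and $\rho\ge0$, then
$$\Pr\big(f(\mathbf g)>\mathbb Ef(\mathbf g)+\rho\big)\le e^{-\rho^2/2},\qquad\Pr\big(\operatorname{dist}(\mathbf g,\mathcal A)\ge\rho\big)\le\frac{e^{-\rho^2/4}}{\Pr(\mathbf g\in\mathcal A)}.\tag{15}$$
Assume $L\ge2$, and set
$$\alpha=e^{-\xi^2},\qquad\Lambda=\sqrt2+\sqrt{2(A+3)},\qquad\theta=\frac{e^{2(A+4)}-1}2,\qquad B_1=2\theta(1+s)\Big(\frac8s+6\Lambda\Big).$$
Since $1\le\xi\le d$, we have
$$Le^{-(A+3)d^2}\le\alpha^3\le\alpha/4 .\tag{16}$$

*1) Most classes are occasionally competitive:* Let $p_i$ be the densities (2) at SNR $t$, and put
$$Z_i=\{\mathbf x:\ p_i(\mathbf x)\ge\alpha^2\max_jp_j(\mathbf x)\}.$$
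Call class $i$ *bad* if $\int_{Z_i}p_i<\alpha/2$, and let $\mathcal B$ be the set of bad classes. If $\mathcal B$ is nonempty, the hypothesis provides disjoint decision regions $Y_i$, $i\in\mathcal B$, with
$$\alpha|\mathcal B|\le\sum_{i\in\mathcal B}\int_{Y_i}p_i\le\frac{\alpha|\mathcal B|}2+\alpha^2\sum_{i\in\mathcal B}\int_{Y_i}\sum_{j=1}^Lp_j\le\frac{\alpha|\mathcal B|}2+\alpha^2L .$$
Hence $|\mathcal B|\le2\alpha L$.

Fix a class $i$ that is not bad, and define its normalized margin
$$H(\mathbf x)=\min_{j\ne i}\frac{\mathbf x^T(\mathbf P_i-\mathbf P_j)\mathbf x}{d_{ij}^2}.$$
Let $\mathbf g\sim\mathcal N(0,\mathbf I_N)$ and $\mathbf T_\tau=\mathbf P_i+(\mathbf I-\mathbf P_i)/\sqrt{1+\tau}$. Then $\sqrt{1+\tau}\,\mathbf T_\tau\mathbf g$ is a sample of class $i$ at SNR $\tau$. It is classified correctly if $H(\mathbf T_\tau\mathbf g)>0$.

By (2), the event $\sqrt{1+t}\,\mathbf T_t\mathbf g\in Z_i$ implies $H(\mathbf T_t\mathbf g)\ge-4\xi^2/(td^2)$. As $t\ge s/2$ and $\xi\le d$,
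$$\Pr\Big(H(\mathbf T_t\mathbf g)\ge-\frac{8\xi}{sd}\Big)\ge\frac\alpha2 .\tag{17}$$

*2) The margin concentrates:* The matrix $(\mathbf P_i-\mathbf P_j)\mathbf T_t$ has operator norm at most $1$ and Frobenius norm at most $\sqrt2\,d_{ij}$. By the first inequality in (15), a union bound and (16), the closed convex set
$$\Omega=\{\mathbf g:\ \|(\mathbf P_i-\mathbf P_j)\mathbf T_t\mathbf g\|\le\Lambda d_{ij}\text{ for all }j\ne i\}$$
has probability at least $1-\alpha/4$.

On $\Omega$, the $j$-th function in the minimum defining $H(\mathbf T_t\mathbf g)$ has gradient of norm at most $2\Lambda/d_{ij}\le2\Lambda/d$. Since $\Omega$ is convex, $\mathbf g\mapsto H(\mathbf T_t\mathbf g)$ is $(2\Lambda/d)$-Lipschitz on $\Omega$.

Let $\mathcal A$ be the intersection of $\Omega$ with the event in (17). It has probability at least $\alpha/4$. By (15), $\operatorname{dist}(\mathbf g,\mathcal A)<\sqrt8\,\xi$ except with probability $4\alpha$. Consequently, except with probability $4\alpha+\alpha/4$,
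$$H(\mathbf T_t\mathbf g)\ge-\Big(\frac8s+6\Lambda\Big)\frac\xi d .\tag{18}$$

*3) The noiseless margin is positive:* The matrix $\mathbf Q_j=\mathbf P_i(\mathbf I-\mathbf P_j)\mathbf P_i$ has eigenvalues $\mu_k\in[0,1]$ with sum $d_{ij}^2$. The Chernoff bound and the inequality $1+2\theta\mu_k\ge(1+2\theta)^{\mu_k}$ give
$$\Pr\big(\mathbf g^T\mathbf Q_j\mathbf g\le d_{ij}^2/\theta\big)\le e^{d_{ij}^2}\prod_k(1+2\theta\mu_k)^{-1/2}\le e^{-(A+3)d_{ij}^2}.$$
By (16), except with probability $\alpha/4$,
$$H(\mathbf P_i\mathbf g)>1/\theta .\tag{19}$$

*4) Interpolation:* Put $\nu=\sqrt{(1+t)/(1+s)}$. Then
$$\mathbf T_s\mathbf g=(1-\nu)\mathbf P_i\mathbf g+\nu\mathbf T_t\mathbf g,\qquad1-\nu\ge\frac{s-t}{2(1+s)}.$$
On the segment from $\mathbf P_i\mathbf g$ to $\mathbf T_t\mathbf g$, the form $\mathbf x^T\mathbf P_i\mathbf x$ is constant and each $-\mathbf x^T\mathbf P_j\mathbf x$ is concave. Thus $H$ is concave there. When (18) and (19) hold,
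$$H(\mathbf T_s\mathbf g)>\frac{B_1\xi}{2\theta(1+s)d}-\Big(\frac8s+6\Lambda\Big)\frac\xi d=0 .$$
Class $i$ therefore has error probability at most $4.5\alpha$ at SNR $s$. Adding the fraction $2\alpha$ of bad classes gives $P_{\sf e}(s)\le7\alpha$. □

### C. Proof of Theorem 1

Write $E=E_k(d^2,s)$ and $A=\max\{1,s^2/2\}$.

*1) Size of the exponent:* We claim that $E\le Ad^2$. For $k=1$ this follows from $\psi(s)\le s^2/4$. For $k=3$ it follows from (3), because $D(n_u,K)=u$.

For $k=2$, the inequality $E\ge\log2>0$ and (4) force $h(1-d^2/D)<1/2$. Since $h(\eta)\ge\eta$, we get $D\le2d^2$. Hence $E\le F\le s^2d^2/2$.

*2) Continuity:* For $0<t\le s$ and $0<\alpha<1$, we claim that
$$E_k\big((1-\alpha)d^2,t\big)\ge E-d^2(s-t)-s^2d^2h(\alpha).\tag{20}$$

For $k=1$, use $\psi'\le1$, $\psi(s)\le s^2/4$ and $\alpha\le h(\alpha)$.

For $k=2$, we have $\partial_tF(N,K,t)\le D/2\le d^2$. The argument of $h$ increases by at most $\alpha$. As $h$ is increasing and concave with $h(0)=0$, its value increases by at most $h(\alpha)$.

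For $k=3$, note that $n_u$ increases with $u$, and that (3) gives
$$0\le\partial_tF(n_u,K,t)\le\frac u2,\qquad0\le\partial_uF(n_u,K,t)=\frac12\int_0^t\frac{\tau\,d\tau}{(1+(1-u/K)\tau)^2}\le\frac{t^2}4 .\tag{21}$$

*3) Choice of parameters:* Let $B_1=B_1(s,A)$ be the constant of Lemma 2. Choose
$$B_2>\max\{B_1+2s^2,\ A,\ 2AB_1/s\},$$
and set
$$\xi=\frac{E-\log L}{B_2d},\qquad\alpha=e^{-\xi^2},\qquad t=s-\frac{B_1\xi}d .$$
Step 1 gives $\xi\le d$ and $t\ge s/2$. We prove (7) with $B=B_2^2$, that is, $P_{\sf e}\le7d^2\alpha$.

This is trivial if $\alpha>d^{-2}$. Otherwise $\xi\ge1$, because $d\ge2$, and
$$d^2h(\alpha)=d^2\alpha(1+\xi^2)\le1+\xi^2\le2\xi d .$$
By (20),
$$E_k\big((1-\alpha)d^2,t\big)\ge E-(B_1+2s^2)\xi d>\log L .\tag{22}$$

Suppose some subfamily had success probability below $\alpha$ at SNR $t$. By (6), it would have $\delta(t)\ge(1-\alpha)d^2$. Lemma 1, applied to that subfamily, would then contradict (22). The hypothesis of Lemma 2 therefore holds, and $P_{\sf e}\le7\alpha$. □

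### D. Proof of Lemmas 3 and 4

*1) Converse:* Let $p_0$ be the density of $\mathcal N(0,(1+\kappa s)\mathbf I)$. Under class $i$ at SNR $s$, the variable $\log(p_i/p_0)$ has the law of $F+\frac12\sum_ka_kg_k^2$. Here the $g_k$ are independent standard Gaussians, and the $a_k$ are the eigenvalues of $s(\mathbf P_i-\kappa\mathbf I)/(1+\kappa s)$.

Since $\sum_ka_k=0$ and $\sum_ka_k^2\le s^2D$, this variable has mean $F$ and variance at most $s^2D/2$. By Chebyshev's inequality, it exceeds $\Gamma=F+s\sqrt{D/(1-\epsilon)}$ with probability at most $(1-\epsilon)/2$. If $Y_i$ are the ML decision regions, then
$$1-\epsilon\le\frac1L\sum_i\int_{Y_i}p_i\le\frac{1-\epsilon}2+\frac{e^\Gamma}L\sum_i\int_{Y_i}p_0=\frac{1-\epsilon}2+\frac{e^\Gamma}L .$$
This is (9).

*2) Packing bound:* Let $\mathbf O$ be Haar distributed on $SO(N)$ or $U(N)$, and let $f$ be $\ell$-Lipschitz in the Frobenius norm. Then [15, Theorem 5.17]
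$$\Pr\big(f(\mathbf O)\ge\mathbb Ef(\mathbf O)+\rho\big)\le\exp\Big(-\frac{(N-2)\rho^2}{24\ell^2}\Big).$$

Fix a rank-$K$ projector $\mathbf P$ and put $\mathbf Q=\mathbf P-\kappa\mathbf I$. The squared distance between two independent uniform subspaces has the law of $D-f(\mathbf O)$, where $f(\mathbf O)=\operatorname{tr}(\mathbf Q\mathbf O\mathbf Q\mathbf O^*)$. This function has mean zero. It is $2\sqrt D$-Lipschitz, because $\|\mathbf Q\|^2=D$ and $\mathbf Q$ has operator norm at most $1$.

Take $\rho=24\sqrt{D\log L/N}$. Since $N-2\ge N/3$, the probability above is at most $L^{-2}$. A union bound over pairs shows that $L$ independent uniform subspaces have $d_{\min}^2\ge D-\rho$ with positive probability. The second inequality of the lemma follows from $D\le N/4$. □

### E. Proof of Theorem 4

The lower bound is (8) with $E=E_3(d^2,s)$. The last assertion follows from (3), since $D(n,K)=d^2$ and $n\le N$.

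For the upper bound, consider an integer $n'>K$ with $D':=D(n',K)\ge4$. Let $L$ be the least positive integer that violates (9) in $\mathcal G(n',K)$. Then
$$\log L\le F(n',K,s)+O(\sqrt{D'})=O(D').$$
By Lemmas 3 and 4, an optimal packing of $L$ classes in $\mathcal G(n',K)$ has
$$P_{\sf e}>\epsilon,\qquad d_{\min}^2\ge D'-B_3\sqrt{D'},$$
for a constant $B_3=B_3(s,\epsilon)$. This is the constant in the theorem.

Now take the least integer $n'>K$ for which $D'-B_3\sqrt{D'}\ge d^2$. The hypothesis ensures that $n'\le N$. The quantity $D(n',K)=K-K^2/n'$ vanishes at $n'=K$ and increases by at most $1$ when $n'$ increases by $1$. Minimality therefore gives $D'=d^2+O(d)$. By (21),
$$\log L\le F(n,K,s)+O(d).$$

Finally, embed $\mathbb R^{n'}$ in $\mathbb R^N$. The distances are unchanged. So is the error probability, because the added coordinates contain only independent noise. Hence $C^{\sf dist}(N,K,d)<L$. □

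## References

[1] Q. Lan, Y. Du, P. Popovski, and K. Huang, "Capacity of remote classification over wireless channels," arXiv:2007.15480, 2020.

[2] A. Rudra and S. Uurtamo, "Two theorems on list decoding," in *Proc. APPROX-RANDOM*, 2010.

[3] J. Niles-Weed and I. Zadik, "The all-or-nothing phenomenon in sparse tensor PCA," arXiv:2007.11138, 2020.

[4] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, and R. Urbanke, "Reed–Muller codes achieve capacity on erasure channels," *IEEE Trans. Inf. Theory*, vol. 63, no. 7, 2017.

[5] J.-P. Tillich and G. Zémor, "Discrete isoperimetric inequalities and the probability of a decoding error," *Combin. Probab. Comput.*, vol. 9, no. 5, 2000.

[6] F. Pernice, O. Sprumont, and M. Wootters, "List-decoding capacity implies capacity on the q-ary symmetric channel," arXiv:2410.20020, 2024.

[7] M. Ledoux, I. Nourdin, and G. Peccati, "Stein's method, logarithmic Sobolev and transport inequalities," *Geom. Funct. Anal.*, vol. 25, 2015; arXiv:1403.5855.

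[8] M. Nokleby, M. Rodrigues, and R. Calderbank, "Discrimination on the Grassmann manifold: Fundamental limits of subspace classifiers," *IEEE Trans. Inf. Theory*, vol. 61, no. 4, 2015.

[9] B. M. Hochwald and T. L. Marzetta, "Unitary space-time modulation for multiple-antenna communications in Rayleigh flat fading," *IEEE Trans. Inf. Theory*, vol. 46, no. 2, 2000.

[10] J. H. Conway, R. H. Hardin, and N. J. A. Sloane, "Packing lines, planes, etc.: Packings in Grassmannian spaces," *Experimental Mathematics*, vol. 5, no. 2, 1996.

[11] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[12] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 8, 2009.

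[13] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[14] B. Maurey, "Some deviation inequalities," *Geom. Funct. Anal.*, vol. 1, 1991.

[15] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
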